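# Log-Linear Contextual Pricing with Dependent Residuals: Polynomial-Time Regret Is $d^{\Theta(\sqrt\kappa)}\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Blanchet and Johari gave an $\tilde O(d^{11/4}\sqrt n)$ regret bound for pricing with $d$ covariates, binary feedback and log-linear valuations. Their policy takes time exponential in $d$, and their model requires the residual to be independent of the covariates. For well-conditioned log-concave covariates, we show that either restriction can be removed, and we determine the cost of removing both. Suppose that the optimal price is log-linear, and that each customer's revenue loss lies between two parabolas whose curvatures have ratio $\kappa$. Exhaustive search then has regret $\tilde O(\kappa^3\sqrt{dn})$. For polynomial-time policies, the best exponent of $d$ in an $\tilde O(\sqrt n)$ regret bound is $\Theta(\sqrt\kappa)$. The upper bound is unconditional, and the lower bound assumes that sparse parity with noise is hard. Under the learning with errors assumption, we also show that $n^{-1/4}$ is the level of dependence beyond which polynomial-time policies lose the rate $\mathrm{poly}(d,\kappa)\sqrt n$.

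## 1 Introduction

A platform that personalizes prices sees each customer's covariates, posts a price, and learns only whether a sale occurred. Shah, Blanchet and Johari (2019), henceforth SBJ, study this problem for valuations $V=e^{\theta_0^\intercal X}Z$. The residual $Z$ has an unknown distribution and is independent of $X$, so the optimal price is $z^*e^{\theta_0^\intercal X}$ for a constant $z^*$. Their policy, DEEP-C, searches over pairs $(z,\theta)$ and uses each transaction to evaluate many pairs at once. Its stated regret is polynomial in $d$ and in two curvature parameters, but it maintains on the order of $n^{d/4}$ cells. For high dimensions, SBJ propose faster variants based on regression.

Independence forces all customers to share one demand curve up to scale, which a platform has little reason to expect. A search that only compares revenues should not need it. We therefore keep the log-linear optimal price and the quadratic revenue peak, allow the residual to depend on the covariates, and ask how far the regret and the running time can be improved together. There are three findings.

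*First*, independence is statistically unnecessary. Exhaustive search has regret $\tilde O(\kappa^3\sqrt{dn})$, where $\kappa$ is the ratio of the two curvature parameters.

*Second*, independence matters computationally. With it, regression gives regret $\mathrm{poly}(d,\kappa)\,\tilde O(\sqrt n)$ in polynomial time. Without it, under a standard hardness assumption, a polynomial-time policy with regret $\tilde O(d^\gamma\sqrt n)$ must have $\gamma=\Omega(\sqrt\kappa)$. Thus no fixed exponent, $11/4$ included, holds for all $\kappa$.

*Third*, this lower bound is tight. We give a policy with $\gamma=O(\sqrt\kappa)$ whose running time is a polynomial of degree independent of $\kappa$.

Both bounds come from one observation: a curve between two such parabolas can oscillate about $\sqrt\kappa$ times before the lower parabola forces it away from its optimum. The beats of two adjacent frequencies use these oscillations to hide a parity of order $\sqrt\kappa$. Conversely, polynomials of degree $O(\sqrt\kappa)$ resolve the oscillations. The difficulty in the upper bound is that the relevant polynomials depend on the unknown $\theta_0$. We handle all of them at once by regret matching on matrices, and we measure progress in an $L^r$ norm with $r$ of order $\sqrt\kappa$.

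### 1.1 Related work

**Contextual dynamic pricing.** The $\sqrt n$ rate under a quadratic revenue peak goes back to Kleinberg and Leighton (2003), without covariates. The closest contextual results are the following; see also Table 1.

1. Fan, Guo and Yu (2024), Wang and Chen (2025), and Fan et al. (2026) treat linear valuations with independent noise. The last two use a two-sided quadratic growth condition like ours, called strong unimodality. The optimal rate there is $n^{3/5}$ for twice smooth noise.
2. Chen and Gallego (2021) let the demand curve vary non-parametrically with the covariates, and obtain a rate $n^{(d+2)/(d+4)}$. Xu and Wang (2024) allow heteroscedastic noise within a parametric model.
3. Xu and Wang (2022) compete with the best linear price under no valuation model. Their regret is $\tilde\Theta(d^{1/3}n^{2/3})$, with exponential time or an optimization oracle.
4. Huchette et al. (2020) show that optimizing a linear reserve price on a sample is hard. Huh and Kandasamy (2025) give a hardness reduction for sellers who commit to an affine rule before seeing each customer. Our lower bound allows arbitrary pricing rules, and holds although a single log-linear rule is optimal for every customer.

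| | Dependent residuals | $\tilde O(\sqrt n)$ regret | Polynomial time |
|---|:-:|:-:|:-:|
| SBJ, Theorem 1 | | ✓ | |
| Fan, Guo and Yu (2024) | | | ✓ |
| Xu and Wang (2022), linear policies | ✓ | | |
| This paper, for each fixed $\kappa$ | ✓ | ✓ | ✓ |

*Table 1: Guarantees with binary feedback and non-parametric residuals.*

**Learning techniques.** Lattice hardness of learning periodic functions is due to Bruna et al. (2021) and Song, Zadik and Bruna (2021). Gupte, Vafa and Vaikuntanathan (2022) convert discrete samples into continuous ones, and Lemma 2 is an elementary conversion of that kind.

Our efficient policy uses the approachability argument of Blackwell (1956), the regret matching of Hart and Mas-Colell (2000), and time-selection functions as in Blum and Mansour (2007). It also uses the classical Jackson kernel, and follows Kalai et al. (2008) in applying low-degree polynomials under log-concavity.

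The other two policies are benchmarks built from known ideas. Exhaustive search is close to the smoothing and zooming of Krishnamurthy et al. (2020). Regression on uniformly random prices appears in Fan, Guo and Yu (2024).

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 2.1 Model

The pairs $(X_t,V_t)$, $1\le t\le n$, are i.i.d. copies of $(X,V)$, where $n\ge2$, $X\in\mathcal X\subset[-\frac12,\frac12]^d$ and $V\in[\alpha,1]$. We call their law a *market*. Put $H=\ln(1/\alpha)$ and $I=[-H,0]$, and let $[q]_I$ be the point of $I$ nearest to $q$.

At time $t$ the platform sees $X_t$, posts a price $p_t=e^{q_t}$ with $q_t\in I$, and observes $Y_t=\mathbf 1\{V_t\ge p_t\}$. The price may be any randomized function of $X_t$ and the past. Write $\|f\|_r=(\mathbb E|f(X)|^r)^{1/r}$.

**B1.** *The matrix $\Sigma=\mathbb E[(1,X)(1,X)^\intercal]$ has smallest eigenvalue at least $\lambda>0$. Also, $\|f\|_{2r}\le L\|f\|_r$ for every affine $f$ and every $r\ge2$.*

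Every log-concave distribution satisfies the second condition with an absolute constant $L=L_0$, by Borell's lemma (Brazitikos et al., 2014, Section 2.4).

Put $\Gamma=(d+1)/\lambda\ge2$. For a polynomial $P$, let $\|P\|_{\rm c}$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|P|$ on $\mathcal X$. For affine $f$, B1 gives
$$\|f\|_{\rm c}\le\sqrt\Gamma\,\|f\|_2. \tag{1}$$

### 2.2 The oracle and regret

The revenue curve at $x$ is $F_x(q)=e^q\,\mathbb P(V\ge e^q\mid X=x)$. The oracle knows the market, and the regret is
$$R_n=\sum_{t=1}^n\Big(\sup_{q\in I}F_{X_t}(q)-F_{X_t}(q_t)\Big).$$

### 2.3 Smoothness assumption

Let $\Pi$ be the class of rules $x\mapsto\ln z+\theta^\intercal x$ with $(z,\theta)$ in a known compact set $\mathcal Z\times\Theta$. All of these rules are assumed to map $\mathcal X$ into $I$.

**B2.** *There is $f^*(x)=\ln z^*+\theta_0^\intercal x$ in $\Pi$ such that, for all $x\in\mathcal X$ and $q\in I$,*
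$$\kappa_1(q-f^*(x))^2\le F_x(f^*(x))-F_x(q)\le\kappa_2(q-f^*(x))^2 .$$

The platform knows $n,\alpha,\lambda,L,\kappa_1,\kappa_2$. We set $\kappa=\kappa_2/\kappa_1$. One endpoint of $I$ is at distance at least $H/2$ from $f^*(x)$, so
$$\kappa_1H^2\le4. \tag{2}$$

The residual is $Z=Ve^{-\theta_0^\intercal X}$. A market is *$\varepsilon$-dependent* if, for all $z,x,x'$,
$$|\mathbb P(Z\ge z\mid X=x)-\mathbb P(Z\ge z\mid X=x')|\le\varepsilon .$$

For lower bounds we fix everything except $d$ and $\kappa$. Let $\mathcal M(d,\kappa)$ be the class of markets satisfying B1 and B2 with
$$\alpha=e^{-6},\quad \lambda=\tfrac1{30},\quad L=L_0,\quad \kappa_2=\tfrac14e^{-3},\quad\kappa_1=\kappa_2/\kappa,$$
$$\mathcal X=[-\tfrac12,\tfrac12]^d,\quad \mathcal Z=[e^{-5},e^{-1/2}],\quad \Theta=\{\theta\in[0,1]^d:\textstyle\sum_l\theta^{(l)}\le\frac14\}.$$

### 2.4 Connection to the assumptions of SBJ

SBJ's assumption A1 includes independence, which is the case $\varepsilon=0$. Their A2 is compactness of $\Theta$. Their A3 places the average revenue loss of the rule $(z,\theta)$ between two quadratics in $(z-z^*,\theta-\theta_0)$. Taking $\theta=\theta_0$ there shows that their model satisfies B2, after rescaling prices, whenever $z^*$ is interior to the support of $Z$. Like A3, our B2 does not require concavity.

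In the other direction, averaging B2 over $X$ shows that our hard markets satisfy A3, with constants of order $1/\kappa$ and $d$ in SBJ's normalization. These markets satisfy all of SBJ's assumptions except independence of $X$ and $Z$. Our upper bounds use the moment condition in B1, which SBJ do not impose.

### 2.5 Computational assumptions

Running time means worst-case total time over the horizon, on a randomized Turing machine that reads digits of the covariates on demand.

Let $s\in\{0,1\}^d$ have a known number $k$ of ones, and let $Q\ge2$. A *noisy equation* for $s$ is a pair $(\mathsf a,\mathsf b)$, where $\mathsf a$ is uniform on $\mathbb Z_Q^d$ and $\mathsf b=s^\intercal\mathsf a+\xi \bmod Q$. The error $\xi$ is independent of $\mathsf a$ and has a known symmetric law. Put
$$\rho=(1-1/Q)^k\,\mathbb E\cos(2\pi\xi/Q).$$
To *recover* $s$ is to output it with probability at least $2/3$, for every $s$, from independent noisy equations.

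**H1 (sparse parity with noise).** *Let $Q=2$ and $\mathbb P(\xi=1)=1/4$. There is $c_0>0$ such that, for every sufficiently large fixed $k$, $s$ cannot be recovered in time $O(d^{c_0k})$.*

The best known algorithms take time $d^{\Theta(k)}$; see Valiant (2015).

**H2 (learning with errors).** *For some polynomially bounded $Q\ge2d$ and some discrete Gaussian error with $\mathbb E\cos(2\pi\xi/Q)\ge1/2$, no polynomial-time algorithm recovers $s$ for all $k\le d$.*

This follows from the standard assumption of Regev (2009), through the reduction to binary secrets of Brakerski et al. (2013).

## 3 Pricing policies

We describe the ideas here and give formal definitions in Appendix B.

### 3.1 Local exploration in rounds

Fix parameters $B,m,\Lambda$, and define offsets $a_j=jB/m$ for $j=-m,\dots,m$. Round $\tau=0,1,\dots$ starts with an affine rule $f_\tau$, where $f_0=0$. Within the round, write
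$$w=H2^{-\tau},\qquad\Delta=\kappa_1w^2,\qquad N=\lceil\Lambda/\Delta^2\rceil .$$

The round lasts $N$ steps, unless the horizon ends first. At each step let $q_t(j)=f_\tau(X_t)+wa_j$. Draw an index $J_t$ uniformly and post the log-price $[q_t(J_t)]_I$. Each offset receives the score
$$\hat\mu_t(j)=\frac2\Delta\Big((2m+1)\,p_tY_t\mathbf 1\{J_t=j\}-\kappa_1\operatorname{dist}(q_t(j),I)^2\Big).$$

When a round is completed, an *update* computes an affine function $v$ from the scores, and we set $f_{\tau+1}=f_\tau+wv$. The ideal choice of $v$ is
$$u=(f^*-f_\tau)/w .$$

### 3.2 Three policies

*Exhaustive Search* chooses the $v$ whose nearest offsets have the highest total score.

*Polynomial Matching* replays the round and assigns each customer a distribution over offsets. It ensures that no switch from one offset to another is profitable, however the customers are reweighted by the square of a low-degree polynomial. This forces the assigned offsets to be close to $u(X_t)$. A convex regression then recovers $v$.

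*Decoupled Regression* does not use rounds. Like SBJ's Decoupled DEEP-C, it estimates $\theta_0$ from random prices and then runs a one-dimensional bandit.

## 4 Regret analysis

The following is our main result. All proofs are in Appendices A–D.

**Theorem 1.**

*(a) Fix a sufficiently large $\kappa$. Say that a policy has exponents $(b,\gamma)$, with $b\ge1$ and $\gamma\ge0$, if it has running time $O((dn)^b)$ and expected regret $\tilde O(d^\gamma\sqrt n)$ on $\mathcal M(d,\kappa)$. The implied constants may depend on $\kappa$. Some policy has exponents $(C,C\sqrt\kappa)$. Under H1, every policy with exponents $(b,\gamma)$ satisfies*
$$b(\gamma+1)\ge c\sqrt\kappa .$$

*(b) Fix $\sigma\ge0$ and consider the $n^{-\sigma}$-dependent markets in $\mathcal M(d,\kappa)$. Some policy with running time $\mathrm{poly}(d,\kappa,n)$ has expected regret $\mathrm{poly}(d,\kappa)\,\tilde O(n^{\max\{1/2,\,1-2\sigma\}})$. Under H2, if $\sigma<1/4$, no such policy achieves a smaller exponent of $n$.*

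The theorem follows from an unconditional reduction and three upper bounds.

**Theorem 2.** *Let $1\le k\le d$ and $\kappa\ge1600k^2$. Let $\rho>0$, and let $\varepsilon\le\min\{1/4,\sqrt\rho\}$ be the reciprocal of a positive integer. Suppose that a policy for horizon $n$ runs in time $T$ and satisfies*
$$\mathbb E[R_n]\le10^{-6}\varepsilon^2n/k^2$$
*on every $\varepsilon$-dependent market in $\mathcal M(d,\kappa)$. Then $s$ can be recovered in time $(TdQ/\varepsilon)^C$.*

**Theorem 3.** *Assume B1 and B2.*

*(a) Polynomial Matching runs in time $(Ld\kappa n)^C$ and satisfies $\mathbb E[R_n]\le(64L^2\Gamma)^{CL^2\sqrt\kappa}\sqrt{n\ln n}$.*

*(b) Exhaustive Search satisfies $\mathbb E[R_n]\le CL^{20}\kappa^3\sqrt{dn\ln(L\kappa n)}$.*

*(c) Decoupled Regression runs in polynomial time. On $\varepsilon$-dependent markets it satisfies $\mathbb E[R_n]\le C\kappa^2(\varepsilon^2n+\Gamma^2\sqrt n\ln n)$.*

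First, the hard markets are benign in other respects. The covariates have a known product distribution that is log-concave, and valuations have bounded densities. The vector $\theta_0$ is sparse with equal nonzero entries, as in SBJ's simulations, and only its support is unknown.

Second, Theorems 2 and 3(c) agree on the term $\varepsilon^2n$, up to powers of $\kappa$. This term looks like an artifact of fitting a misspecified regression, and Theorem 3(b) shows that it is statistically avoidable. Under H2, polynomial-time policies must nevertheless pay it. Theorem 3(c) also shows that Theorem 1(a) has no counterpart under exact independence.

Finally, the lower bound works by forcing linear regret at horizons as large as $d^{\Omega(\sqrt\kappa/b)}$. It thus concerns guarantees that hold uniformly in $n$. Appendix E gives an unconditional bound at every large horizon, for statistical query algorithms.

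## Appendix A. A class of examples

Fix $k\ge1$ and $0<\varepsilon\le1/4$. Put
$$K=8k,\qquad A=\frac{\varepsilon^2}{16\pi^2(K+1)^2}<10^{-5},\qquad z^*=e^{-3}.$$
Let $U_l,U'_l$ be independent and uniform on $[-\frac12,\frac12)$, and set
$$X^{(l)}=\frac K2\Big(\frac{U_l}K+\frac{U_l'}{K+1}\Big),\qquad \theta_0=\frac{2\varepsilon}K\,s,\qquad u_s=\theta_0^\intercal x .$$
Then $\theta_0\in\Theta$ and $|u_s|\le\varepsilon/8$. We measure log-prices by $y=q+3\in[-3,3]$.

Let $\chi(y)$ equal $1$ for $|y|\le\frac14$, equal $0$ for $|y|\ge\frac12$, and be linear in between. Define
$$\zeta(v)=\tfrac12\cos\frac{2\pi Kv}\varepsilon+\tfrac12\cos\frac{2\pi(K+1)v}\varepsilon,$$
$$h(y)=\tfrac12-A\big(1-\chi(y)\zeta(y-u_s)\big)-\tfrac18\big(|y|-\varepsilon/8\big)_+^2 .$$

Market $s$ is specified by $S_s(x,y)=\mathbb P(V\ge z^*e^y\mid X=x)$. We let $S_s=1$ for $y\le-1$. For $y>-1$ we let $S_s$ be $e^{-y}h(y)$, truncated to $[0,1]$. The *null market* $S_\emptyset(y)$ is defined in the same way with $\zeta$ replaced by $0$.

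**Lemma 1.** *If $\kappa\ge1600k^2$, then market $s$ is $\varepsilon$-dependent and belongs to $\mathcal M(d,\kappa)$. Its optimal revenue is $z^*/2$ at every $x$. Moreover,*
$$S_s(x,y)=S_\emptyset(y)+Ae^{-y}\chi(y)\zeta(y-u_s),\qquad e^yS_\emptyset(y)\le\tfrac12-A, \tag{3}$$
*and $0.27\le S_\emptyset(y)\le0.83$ for $|y|\le\frac12$.*

**Proof.** The coordinates of $X$ are independent, centered and log-concave. Their variance is at least $\frac1{48}(1+\frac{64}{81})>\frac1{30}$. This gives B1.

*The markets are well defined.* The term $A\chi\zeta$ has slope at most $4A+2\pi(K+1)A/\varepsilon<0.01$. On $[-1,1]$ we therefore have $0.37\le h\le0.5$ and $|h'|\le0.26$, so $e^{-y}h$ decreases there. It exceeds $1$ at $y=-1$. On $[1,\infty)$ the function $h$ decreases, and it is negative from $2+\varepsilon/8$ on. Hence $S_s$ is a survival function, it is $3$-Lipschitz in $y$, and $V\in[\alpha,1]$. The same holds for $S_\emptyset$.

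For $|y|\le\frac12$ we have $0.46\le h\le0.5$ in both markets, so $e^{-y}h\in[0.27,0.83]$ and no truncation occurs. Elsewhere $\chi=0$. This proves the identity in (3). The inequality in (3) holds because $h\le\frac12-A$ in the null market and $e^{-1}<\frac12-A$.

*Dependence.* We have $\mathbb P(Z\ge z^*e^y\mid X=x)=S_s(x,y+u_s)$. Changing $x$ moves $u_s$ by at most $\varepsilon/4$. By the Lipschitz bound and (3), the probability changes by at most $3\varepsilon/4+4A\le\varepsilon$.

*Quadratic growth.* Put $v=y-u_s$, $g=\frac12-e^yS_s$ and $g_0=\frac12-h$. To prove B2 it suffices to show
$$\frac{v^2}{8\pi^2(K+1)^2}\le g\le\frac{v^2}4, \tag{4}$$
because $8\pi^2(K+1)^2\le6400k^2\le4\kappa$. We first prove (4) for $g_0$. The last term of $g_0$ is always at most $v^2/8$.

If $|v|\le\varepsilon/2$, then $\chi(y)=1$ and
$$1-\zeta(v)=\sin^2\frac{\pi Kv}\varepsilon+\sin^2\frac{\pi(K+1)v}\varepsilon .$$
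Using $|\sin(a-b)|\le|\sin a|+|\sin b|$, we obtain
$$\frac{2v^2}{\varepsilon^2}\le\frac12\sin^2\frac{\pi v}\varepsilon\le1-\zeta(v)\le\frac{2\pi^2(K+1)^2v^2}{\varepsilon^2}.$$
Multiplying by $A$ gives (4) for $g_0$.

If $|v|>\varepsilon/2$, then $0\le A(1-\chi\zeta)\le2A\le v^2/8$ and $|y|-\varepsilon/8\ge|v|/2$. Hence $v^2/32\le g_0\le v^2/4$.

We have $g=g_0$ unless $S_s\in\{0,1\}$, and $v^2\le10$ throughout. If $S_s=0$, then $v^2/80\le g=\frac12\le g_0$. If $S_s=1$, then $y\le-\ln2$, so
$$g=\tfrac12-e^y\le\tfrac12(|y|-\ln2)\le\tfrac12(|v|-\tfrac12)\le v^2/4 .$$
In that case $g\ge g_0$ when $y>-1$, and $g\ge\frac18\ge v^2/80$ when $y\le-1$. This proves (4). ∎

## Appendix B. Formal definitions of the policies

We number the steps within a round by $t=1,\dots,N$.

### B.1 Polynomial Matching

Let $B=64L^2$, and let $m$ be the smallest odd integer that is at least $203B\sqrt\kappa$. Put
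$$r=4m,\qquad D=(B\Gamma)^r,\qquad\Lambda=D^{18}\ln n,\qquad \phi_t=(1,X_t)^{\otimes r}.$$
For a symmetric matrix $G$, let $G_+$ be its positive semidefinite part. The update starts with matrices $G_{ij}=0$ for $-m\le i,j\le m$. For $t=1,\dots,N$ it does the following.

1. Compute the rates $\varrho_{ij}=\phi_t^\intercal(G_{ij})_+\phi_t\ge0$.
2. Compute a stationary distribution $\pi_t$ for these rates, so that $\sum_i\pi_t(i)\varrho_{ij}=\pi_t(j)\sum_i\varrho_{ji}$ for every $j$.
3. Add $E_{ij}=\pi_t(i)\big(\hat\mu_t(j)-\hat\mu_t(i)\big)\phi_t\phi_t^\intercal$ to $G_{ij}$.

Let $\bar{\mathbb E}$ denote the average over a uniform $t\le N$ and an index $i\sim\pi_t$. The update returns an affine $v$ that minimizes $(\bar{\mathbb E}|a_i-v(X_t)|^r)^{1/r}$ to within $1/16$, subject to $\|v\|_{\rm c}\le\sqrt\Gamma$.

### B.2 Exhaustive Search

Let $r=2$, $B=\lceil32L^4\sqrt\kappa\rceil$, $m=B^2$ and $\Lambda=CL^8B^4d\ln(2mn)$, with $C$ large. Let $j_v(x)$ index the offset nearest to $v(x)$, with ties broken upward. The update maximizes $\sum_t\hat\mu_t(j_v(X_t))$ subject to $f_\tau+wv\in\Pi$.

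### B.3 Decoupled Regression

For the first $n_0=\lceil\sqrt n\rceil$ steps, draw $q_t$ uniformly from $I$. Let $\hat f$ be an affine least-squares fit of $H(Y_t-1)$ on $X_t$.

Put $\ell=\kappa_1^{-1/2}n^{-1/4}$. For the remaining steps, run UCB1 on the arms $a\in\ell\mathbb Z\cap[-H,H]$. Arm $a$ computes $q=[\hat f(X_t)]_I-a$ and posts the log-price $[q]_I$. It is credited with the reward $p_tY_t-\kappa_1\operatorname{dist}(q,I)^2$, which lies in $[-4,1]$ by (2).

## Appendix C. Proofs of the theorems

We state the lemmas as they are needed and prove them in Appendix D.

### C.1 Proof of Theorem 2

Write $\mathbf e(t)=\exp(2\pi\mathrm it)$. The first step turns a noisy equation into a covariate vector and a noisy phase.

**Lemma 2.** *Without knowing $s$, one can map $(\mathsf a,\mathsf b)$ to a random triple $(X,j,\omega)$ with the following properties. The vector $X$ has the law of Appendix A, and $j$ is uniform on $\{K,K+1\}$ and independent of $X$. For a noisy equation,*
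$$\mathbb E[\mathbf e(\omega)\mid X,j]=\rho\,\mathbf e(ju_s/\varepsilon).$$
*If instead $\mathsf b$ is uniform and independent of $\mathsf a$, this conditional expectation is $0$.*

We simulate one customer from each pair $(\mathsf a,\mathsf b)$. Show the policy only $X$. When it posts $z^*e^y$, report a sale with probability
$$S_\emptyset(y)+\frac A\rho\,e^{-y}\chi(y)\cos\big(2\pi(jy/\varepsilon-\omega)\big).$$
This lies in $[0,1]$ by Lemma 1, since $A/\rho\le A/\varepsilon^2<10^{-3}$.

Given $X$, the pair $(j,\omega)$ is independent of the history and of $y$. For noisy equations, Lemma 2 and (3) therefore show that the policy faces exactly market $s$. For uniform $\mathsf b$, it faces exactly the null market.

We have $10^{-6}\varepsilon^2/k^2\le z^*A/2$. The expected revenue per customer is thus at least $z^*(\frac12-\frac A2)$ in the first case. By (3), it is at most $z^*(\frac12-A)$ in the second. By Hoeffding's inequality, $CA^{-2}\ln(2d)$ independent runs distinguish the cases with error probability at most $1/(6d)$.

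To find $s_l$, replace the $l$th coordinate of each $\mathsf a$ by a fresh uniform value. If $s_l=0$, the pairs are still noisy equations for $s$. If $s_l=1$, then $\mathsf b$ becomes uniform and independent of the new vector. The test therefore finds all of $s$ with probability at least $5/6$.

The policy reads at most $T$ digits, and the simulation uses only elementary functions and densities bounded by $Q$. Polynomially many digits of precision therefore reproduce all the runs to total variation error $1/6$. The total time is $(TdQ/\varepsilon)^C$. ∎

### C.2 Proof of Theorem 3(a) and (b)

Condition on the history at the start of a round that will be completed. First, the scores inherit the two parabolas.

**Lemma 3.** *Given $X_t=x$ and the past, $\hat\mu_t(j)$ has mean $\mu(x)-g(x,j)$, where $\mu$ does not depend on $j$ and*
$$(a_j-u(x))^2\le g(x,j)\le2\kappa(a_j-u(x))^2 .$$
*Also $\Delta|\hat\mu_t(j)|\le4m+2+8(B+\sup_{\mathcal X}|u|)^2$. The supremum may be omitted if $f_\tau$ takes values in $I$.*

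The next two lemmas use the parameters of Appendix B.1. Second, after matching, no polynomial reweighting reveals a profitable switch.

**Lemma 4.** *Suppose $\|u\|_r\le1$. Let $P_{ij}$ be polynomials, fixed at the start of the round, of degree at most $r$ and with $\|P_{ij}\|_{\rm c}\le D$. With probability at least $1-n^{-2}$,*
$$\frac1N\sum_t\pi_t(i)P_{ij}(X_t)^2\big(g(X_t,i)-g(X_t,j)\big)\le\frac1{2D^3}\quad\text{for all }i,j, \tag{5}$$
$$\tfrac12\|f\|_l^l\le\bar{\mathbb E}f(X_t)^l\le\tfrac32\|f\|_l^l\quad\text{for all affine }f\text{ and }l\in\{r,2r\}. \tag{6}$$

Third, polynomials of degree $O(m)$ can single out the customers whose ideal offset is near $a_j$. Let $\mathsf T_m$ be the Chebyshev polynomial of the first kind, and put
$$\delta=\frac Bm,\qquad\psi(t)=\frac{\mathsf T_m(t/2B)}{mt/2B},\qquad \Xi(t)=\begin{cases}1,&|t|\le B,\\(2|t|/B)^r,&|t|>B.\end{cases}$$
Since $m$ is odd, $\psi$ is a polynomial of degree $m-1$.

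**Lemma 5.** *For every real $t$,*
$$\sum_j\psi(t-a_j)^4\ge\tfrac12\mathbf 1\{|t|\le B\},\qquad\sum_j\psi(t-a_j)^4(t-a_j)^2\le40\delta^2\,\Xi(t).$$

Together these facts show that each round halves the error.

**Lemma 6.** *For either update, with its own value of $r$: if $\|u\|_r\le1$, then $\|v-u\|_r\le\frac12$ with probability at least $1-n^{-2}$.*

We now assemble the proof. Round $0$ has $\|u\|_r\le1$, and the next round's $u$ is $2(u-v)$. By Lemma 6, every round starts with $\|u\|_r\le1$, except on an event of probability at most $1/n$. That event contributes at most $1$ to the expected regret.

A round that starts with $\|u\|_r\le1$ has expected regret at most $\kappa_2w^2(B+1)^2=\kappa(B+1)^2\Delta$ per step. It has at most $\min\{n,2\Lambda/\Delta^2\}$ steps, since $\Delta\le4$ and $\Lambda\ge16$. The values $\Delta_\tau$ decrease by a factor of $4$ each round, so
$$\mathbb E[R_n]\le1+\kappa(B+1)^2\sum_\tau\min\Big\{n\Delta_\tau,\frac{2\Lambda}{\Delta_\tau}\Big\}\le1+4\kappa(B+1)^2\sqrt{\Lambda n}.$$
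Substituting the parameters gives both regret bounds.

For the running time in (a), an update is performed only after a completed round. In that case $n\ge\Lambda/16\ge D$, so all matrices have at most $n$ rows. The update consists of projections onto the semidefinite cone, linear programs, and one bounded convex minimization. Accuracy $n^{-C}$ suffices throughout, since the proofs of Lemmas 4 and 6 tolerate additive errors of size $D^{-C}$. ∎

### C.3 Proof of Theorem 3(c)

Let $M(x)=\mathbb E[\ln V\mid X=x]\in I$ and $a^*=\mathbb E\ln(Z/z^*)$. During exploration, $\mathbb E[H(Y_t-1)\mid X_t]=M(X_t)$. Since $\ln(Z/z^*)=\ln V-f^*(X)$ lies in $[-H,H]$, we have $|M-f^*-a^*|\le2H\varepsilon$. The $L^2$ projection $\bar f$ of $M$ onto affine functions therefore satisfies $\|\bar f-M\|_2\le2H\varepsilon$.

The vectors $W_t=\Sigma^{-1/2}(1,X_t)$ have squared length at most $\Gamma$. By Chebyshev's inequality in the Frobenius norm, their empirical second-moment matrix has all eigenvalues at least $\frac12$, except with probability $4\Gamma^2/n_0$. On the good event,
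$$\|\hat f-\bar f\|_2\le2\,\Big|\frac1{n_0}\sum_tW_t\big(H(Y_t-1)-\bar f(X_t)\big)\Big|.$$
The summands are centered, with second moment at most $\Gamma H^2$. Truncation to $I$ moves $\hat f$ closer to $M$, and bounds the error by $H$ on the bad event. Hence $\eta=\|[\hat f]_I-f^*-a^*\|_2+\ell$ satisfies
$$\mathbb E\eta^2\le CH^2(\varepsilon^2+\Gamma^2/n_0)+2\ell^2 .$$

Condition on $\hat f$. Let $G(a)$ be the oracle's mean revenue minus the mean reward credited to arm $a$. It is at least the true expected regret of that arm. The computation in Lemma 3 places it between $\kappa_1/2$ and $\kappa_2$ times $\|[\hat f]_I-a-f^*\|_2^2$. We distinguish three kinds of arms.

- An arm within $\ell$ of $a^*$ exists, and has $G(a)\le\kappa_2\eta^2$.
- Arms with $|a-a^*|\le4\sqrt\kappa\,\eta$ have $G(a)\le25\kappa\kappa_2\eta^2$.
- Every other arm has $G(a)\ge\kappa_1(a-a^*)^2/4\ge4\kappa_2\eta^2$, so its gap to the best arm is at least $G(a)/2$.

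For rewards in a fixed bounded interval, UCB1 pulls an arm with gap $G$ at most $C\ln n/G^2$ times in expectation (Auer et al., 2002). Arms of the third kind thus cost at most $C\ln n/(\kappa_1\ell^2)=C\sqrt n\ln n$ in total. Therefore
$$\mathbb E[R_n]\le n_0+25\kappa\kappa_2n\,\mathbb E\eta^2+C\sqrt n\ln n .$$
The claim follows from $\kappa_2H^2\le4\kappa$ and $\kappa_2\ell^2=\kappa/\sqrt n$. ∎

### C.4 Proof of Theorem 1

The upper bounds are Theorem 3(a) and (c).

For the lower bound in (a), take $k=\lfloor\sqrt\kappa/40\rfloor$, $\varepsilon=\rho=2^{-k-1}$ and $n=\lceil d^{3\gamma+3}\rceil$. The regret is $o(n)$ as $d\to\infty$, so Theorem 2 applies for large $d$. It recovers $s$ in time $O(d^{Cb(\gamma+1)})$. By H1, $Cb(\gamma+1)\ge c_0k$.

For (b), suppose that the regret is at most $\mathrm{poly}(d,\kappa)\,n^{1-2\sigma-\nu}$ for some $\nu>0$. Take $\kappa=1600d^2$ and $1/\varepsilon=\lceil4n^\sigma\rceil$. Under H2 we have $\rho\ge1/4$. If $n$ is a sufficiently large fixed power of $d$, Theorem 2 applies for all $1\le k\le d$ once $d$ is large. It recovers $s$ in polynomial time, contradicting H2. ∎

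## Appendix D. Proofs of the lemmas

**Proof of Lemma 2.** Draw $\varphi$ uniformly from $\mathbb R/\mathbb Z$. Independently, draw $\eta_1,\dots,\eta_d$ from the Fejér density
$$\Phi(t)=\sum_{|\nu|<Q}\Big(1-\frac{|\nu|}Q\Big)\mathbf e(\nu t)=\frac1Q\Big|\sum_{\nu=0}^{Q-1}\mathbf e(\nu t)\Big|^2 .$$
Working modulo $1$, set
$$W_l=\mathsf a_l/Q+\varphi+\eta_l,\qquad\omega=\mathsf b/Q+k\varphi .$$
For a noisy equation, $\omega=s^\intercal W-s^\intercal\eta+\xi/Q$.

Given $\varphi$, the pairs $(\mathsf a_l,W_l)$ are independent, with joint density $Q^{-1}\Phi(W_l-\varphi-\mathsf a_l/Q)$. Averaging over $a\in\mathbb Z_Q$ keeps only the frequencies divisible by $Q$, so
$$\frac1Q\sum_a\Phi\Big(t-\frac aQ\Big)=1,\qquad\frac1Q\sum_a\Phi\Big(t-\frac aQ\Big)\mathbf e\Big(\frac aQ-t\Big)=1-\frac1Q+\frac{\mathbf e(-Qt)}Q .$$
The first identity shows that $W$ is uniform and independent of $\varphi$. The second gives
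$$\mathbb E[\mathbf e(-s^\intercal\eta)\mid W,\varphi]=\prod_{l:\,s_l=1}\Big(1-\frac1Q+\frac{\mathbf e(Q\varphi-QW_l)}Q\Big).$$
In the expanded product, every term other than $(1-1/Q)^k$ has positive frequency in $\varphi$, and so averages to zero. Hence $\mathbb E[\mathbf e(\omega)\mid W]=\rho\,\mathbf e(s^\intercal W)$.

Now draw $j$ uniformly from $\{K,K+1\}$, and let $j'$ be the other element. Draw $U'$ uniformly from $[-\frac12,\frac12)^d$. Let $U_l\in[-\frac12,\frac12)$ be congruent to $W_l-jU_l'/j'$ modulo $1$, and set
$$X^{(l)}=\frac K2\Big(\frac{U_l}j+\frac{U'_l}{j'}\Big).$$
Given $j$, the vectors $U$ and $U'$ are independent and uniform. So $X$ has the required law for either value of $j$. Also
$$ju_s/\varepsilon=\sum_ls_l\big(U_l+jU_l'/j'\big)\equiv s^\intercal W\pmod 1 .$$
Since $(j,U')$ is independent of $(W,\omega)$, the first claim follows. If $\mathsf b$ is uniform and independent of $\mathsf a$, then $\mathbf e(\omega)$ contains the independent mean-zero factor $\mathbf e(\mathsf b/Q)$. ∎

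**Proof of Lemma 3.** Take $\mu(x)=2F_x(f^*(x))/\Delta$. For $q=f_\tau(x)+wa_j$, put $s_1=|[q]_I-f^*(x)|$ and $s_2=\operatorname{dist}(q,I)$. Since $f^*(x)\in I$, we have $s_1+s_2=w|a_j-u(x)|$. By B2,
$$\frac2{w^2}(s_1^2+s_2^2)\le g(x,j)\le\frac{2\kappa}{w^2}(s_1^2+s_2^2),$$
which gives the first claim. For the second, use $\Delta\le4$ and $s_2\le w(B+|u(x)|)$. If $f_\tau(x)\in I$, then $s_2\le wB$. ∎

**Proof of Lemma 4.** By (1), $|u|\le\sqrt\Gamma$. Each of $2m+1$, $|\phi_t|^2$ and $\Delta|\hat\mu_t(j)|$ is therefore at most $D$.

At each step, stationarity gives
$$\sum_{i,j}\langle(G_{ij})_+,E_{ij}\rangle=\sum_{i,j}\pi_t(i)\varrho_{ij}\big(\hat\mu_t(j)-\hat\mu_t(i)\big)=0 .$$
The quantity $\|G_+\|_F$ is the distance from $G$ to the negative semidefinite cone, so $\|(G+E)_+\|_F\le\|G_++E\|_F$. Each step thus increases $\sum_{i,j}\|(G_{ij})_+\|_F^2$ by at most
$$\sum_{i,j}\|E_{ij}\|_F^2\le4D^5/\Delta^2 .$$
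At the end of the round, $\|(G_{ij})_+\|_F\le D^3\sqrt N/\Delta$.

Write $P_{ij}(X_t)=\mathbf c^\intercal\phi_t$ with $|\mathbf c|\le D$. Then
$$\sum_t\pi_t(i)P_{ij}(X_t)^2\big(\hat\mu_t(j)-\hat\mu_t(i)\big)=\mathbf c^\intercal G_{ij}\mathbf c\le D^5\sqrt N/\Delta .$$
The distribution $\pi_t$ is determined by $X_t$ and the past. By Lemma 3, this sum differs from the sum in (5) by a martingale with increments at most $4D^3/\Delta$. By Azuma's inequality, the martingale exceeds $D^5\sqrt{N\ln n}/\Delta$ with probability at most $n^{-D^4/32}$.

Take a union bound over at most $D^2$ pairs. With probability at least $1-n^{-2}/2$, every left side of (5) is at most
$$D^5(1+\sqrt{\ln n})/\sqrt\Lambda\le3D^{-4}\le1/(2D^3).$$

For (6), there are at most $D^2$ monomials of degree at most $2r$, and each is bounded by $1$. Since $N\ge\Lambda/16$, Hoeffding's inequality puts all their empirical means within $\frac12\Gamma^{-r}$ of their expectations, with probability at least $1-n^{-2}/2$. On that event, (1) gives
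$$\big|\bar{\mathbb E}f(X_t)^l-\|f\|_l^l\big|\le\tfrac12\Gamma^{-r}\|f\|_{\rm c}^l\le\tfrac12\|f\|_2^l\le\tfrac12\|f\|_l^l .\qquad∎$$

**Proof of Lemma 5.** If $|t|\le2B$, write $t/2B=\sin\vartheta$ with $|\vartheta|\le\pi/2$. Since $m$ is odd,
$$|\psi(t)|=\frac{|\sin m\vartheta|}{m|\sin\vartheta|}\le\min\Big\{1,\frac{2\delta}{|t|}\Big\}.$$
If $|t|\le\delta/2$, then $m|\vartheta|\le\pi/8$, so $|\psi(t)|\ge1-(\pi/8)^2/6>2^{-1/4}$. Every point of $[-B,B]$ is within $\delta/2$ of an offset. This gives the first inequality.

For $|y|\ge1$ we have $|\mathsf T_m(y)|\le(2|y|)^m$. Also $|t-a_j|\le2\max\{B,|t|\}$. Hence, for every $t$,
$$\psi(t-a_j)^4(t-a_j)^2\le4\delta^2\,\Xi(t)\min\Big\{1,\frac{4\delta^2}{(t-a_j)^2}\Big\}.$$
The offsets have spacing $\delta$, so the minima sum to at most $2(3+4\sum_{i\ge3}i^{-2})\le10$. ∎

**Proof of Lemma 6 for Polynomial Matching.** We apply Lemma 4 to
$$P_{ij}=(u-a_i)^{r/2-1}\,\psi(u-a_j)^2 .$$
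These polynomials have degree less than $r$. By the three-term recurrence, $\|\mathsf T_m\|_{\rm c}\le3^m$. Since $\|u-a_j\|_{\rm c}\le2B\sqrt\Gamma$, we get
$$\|P_{ij}\|_{\rm c}\le(2B\sqrt\Gamma)^{r/2}(3\sqrt\Gamma)^{r/2}\le D .$$

Work on the event of Lemma 4. Put $\beta=1/16$ and $e=a_i-u(X_t)$, and abbreviate $u(X_t)$ to $u$. Sum (5) over $i$ and $j$. By Lemmas 3 and 5,
$$\tfrac12\bar{\mathbb E}\big[e^r\mathbf 1\{|u|\le B\}\big]\le80\kappa\delta^2\,\bar{\mathbb E}\big[e^{r-2}\Xi(u)\big]+\frac1{2D}.$$
The choice of $m$ gives $160\kappa\delta^2\le\beta^2$; this is the step that requires degree of order $\sqrt\kappa$. Also $1/D\le\beta^r$. Therefore
$$\bar{\mathbb E}e^r\le\beta^2\,\bar{\mathbb E}e^{r-2}+\beta^r+\bar{\mathbb E}\big[\big(e^r+\beta^2e^{r-2}\Xi(u)\big)\mathbf 1\{|u|>B\}\big].$$

When $|u|>B$ we have $|e|\le2|u|$, so the last integrand is at most $2(4u^2/B)^r$. By (6) and B1, $\bar{\mathbb E}u^{2r}\le\frac32L^{2r}$. The last term is thus at most $3(4L^2/B)^r=3\beta^r$.

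Let $\eta=(\bar{\mathbb E}e^r)^{1/r}$. Jensen's inequality now gives
$$\eta^r\le\beta^2\eta^{r-2}+4\beta^r .$$
Since $r\ge4$, this forces $\eta\le2\beta=1/8$.

By (1), $u$ is feasible in the final regression. Hence $v$ has objective value at most $3/16$, and $(\bar{\mathbb E}|v-u|^r)^{1/r}\le5/16$. By (6), $\|v-u\|_r\le2^{1/r}\cdot5/16<1/2$. ∎

**Proof of Lemma 6 for Exhaustive Search.** Here $f_\tau$ takes values in $I$, so $|\hat\mu_t(j)|\le14B^2/\Delta$. The vector $(j_v(X_t))_{t\le N}$ is determined by $2mN$ affine inequalities in $v$. By Sauer's lemma, it takes at most $(2mN+1)^{d+2}$ values.

Apply symmetrization, the finite-class maximal inequality and bounded differences. With probability at least $1-n^{-2}$, every average $N^{-1}\sum_t\hat\mu_t(j_v(X_t))$ is within
$$\frac{CB^2}\Delta\sqrt{\frac{d\ln(2mn)}N}\le\frac1{1024L^4}$$
of its expectation.

The function $u$ is feasible, and $\|u\|_4\le L$. By Lemma 3,
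$$\mathbb E\,g(X,j_u(X))\le2\kappa\big(B^{-2}+\mathbb E[u^2\mathbf 1\{|u|>B\}]\big)\le\frac{4\kappa L^4}{B^2}\le\frac1{256L^4}.$$
The selected $v$ therefore satisfies $\mathbb E(a_{j_v(X)}-u(X))^2\le3/(512L^4)$.

If $|v(x)-u(x)|\ge\frac14$ and $|u(x)|\le B-1$, then $|a_{j_v(x)}-u(x)|\ge\frac18$. Markov's inequality gives
$$\mathbb P\big(|v(X)-u(X)|\ge\tfrac14\big)\le\frac3{8L^4}+\frac1{(B-1)^2}<\frac9{16L^4}.$$
If $\|v-u\|_2>\frac12$, the Paley–Zygmund inequality and B1 would make this probability at least $9/(16L^4)$. ∎

## Appendix E. Extensions

### E.1 An unconditional bound at every large horizon

A *statistical query* specifies a pricing rule and a function $\Psi(X,Y)\in[-1,1]$. It returns $\mathbb E\Psi(X,Y)$ with an adversarial error of at most $n^{-1/2}$. The orthogonality argument of Blum et al. (1994) applies to our markets.

**Proposition 1.** *Let $\mathcal N=\binom dk\ge13$, $\kappa\ge1600k^2$ and $n\ge Ck^4\sqrt{\mathcal N}$. Suppose that a deterministic algorithm makes at most $\sqrt{\mathcal N}$ adaptive queries and outputs a pricing rule. For some market in $\mathcal M(d,\kappa)$ and some valid answers, that rule has expected regret at least $\mathcal N^{1/4}\sqrt n/200$ over $n$ customers.*

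**Proof.** Choose $\varepsilon\le1/4$ so that $A=\mathcal N^{1/4}/(4\sqrt n)$. For fixed $j\in\{K,K+1\}$, the functions
$$\mathbf e(ju_s/\varepsilon)=\prod_{l:\,s_l=1}\mathbf e(2jX^{(l)}/K)$$
are orthonormal as $s$ varies, since the factors are independent, centered and of modulus one. For any rule $y(X)$ and bounded weight $W(X)$, Bessel's inequality gives
$$\sum_s\big(\mathbb E[W\,\zeta(y-u_s)]\big)^2\le\sup W^2. \tag{7}$$

Answer every query according to the null market. By (3), and (7) with $|W|\le2e^{1/2}$, each answer is invalid for at most $11A^2n=\frac{11}{16}\sqrt{\mathcal N}$ values of $s$.

By (3), the output rule loses at least $z^*A(1-\mathbb E[\chi(y)\zeta(y-u_s)])$ per customer. By (7), this is below $z^*A/2$ for at most four values of $s$. Since $\frac{11}{16}\mathcal N+4<\mathcal N$, some $s$ remains, and its regret is at least $z^*An/2\ge\mathcal N^{1/4}\sqrt n/200$. ∎

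With $k=\lfloor\sqrt\kappa/40\rfloor$ and $d\ge k^2$, this bound is again $d^{\Omega(\sqrt\kappa)}\sqrt n$.

### E.2 Relaxing the moment condition

The lower bounds remain valid for any larger class of covariates. The upper bound in Theorem 3(a) uses the moment condition once, to control the event $|u|>B$ in Lemma 6. We do not know whether the exponent $O(\sqrt\kappa)$ is attainable for arbitrary bounded covariates.
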